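# No Free Diversity

Claude

*Autonomous unpublished manuscript*

# Small-Memory Advantage Shaping Cannot Beat GRPO's Accuracy–Entropy Curve in the Many-Mode Softmax Model

## Abstract

Diversity bonuses for reinforcement learning with verifiable rewards (RLVR) aim to raise accuracy without concentrating the policy on a few correct solutions. We determine what they can achieve in the sampled, tabular softmax model with $K$ correct modes and $G$ rollouts per group. Our main result concerns the many-mode limit, with i.i.d. initial weights on the correct modes, equal weights on proportionally many incorrect modes, small steps, and a rollout budget within a constant factor of GRPO's. If $G\log K=o(K)$, no rule that computes advantages from the current group and $o(K)$ stored bits beats plain GRPO. At equal accuracy, GRPO is asymptotically at least as diverse in Shannon entropy, in collision probability, and in every other separable concave measure. This covers finite-group G²RPO. One counter per mode removes the trade-off entirely, so the memory threshold is nearly sharp. We also find where a bonus can stop the collapse. Consider centered, memoryless rules that shape the correct rollouts of mixed groups. In long, steadily learning, small-step runs, they keep at most $1+(G-2)\nu$ effective modes on time average, where $\nu$ is the relative variance of the shaping. This bound is sharp.

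## 1. Introduction

As RLVR raises accuracy, it tends to concentrate the policy (Cui et al., 2025). Rad et al. (2026a) traced this to a *collision field* that GRPO (Shao et al., 2024) induces on the simplex of correct reasoning modes. Their method, G²RPO, adds a bonus inversely proportional to a mode's probability, which reverses the field for any number of modes.

That analysis gives the bonus the exact mode probabilities. The algorithm has only the cluster counts of $G$ rollouts because, as they explain, the mass of a mode cannot be read off the probability of one sequence. They list finite rollouts and the mean-field approximation among the limitations of their work.

We ask: *Which combinations of accuracy and diversity can advantage shaping reach when the mode probabilities are not available to it?*

All our claims concern one prompt, a binary verifier, one logit per mode, and on-policy gradient steps. Within that model we analyze the sampled algorithm itself.

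**Contributions.**

- **GRPO is on the frontier.** With many modes, independent initial weights, small steps and a comparable budget, no rule with sublinear group size and memory improves on GRPO's accuracy–diversity curve (Theorem 4.1). The rule may penalize correct answers, use unanimous groups, and change at every step.

- **Memory breaks the trade-off.** With one counter per mode, any fixed accuracy below one is reached within the same order of budget, and the distribution over correct modes ends exactly unchanged (Theorem 4.2).

- **An exact price for stopping the collapse.** For centered memoryless rules on mixed groups, sustaining $k$ effective modes in long small-step runs requires relative advantage variance $(k-1)/(G-2)$, and this is sharp (Theorem 5.1, Proposition 5.2).

- **A ceiling for G²RPO.** In the same regime, G²RPO with gain $\lambda_0$ and no neutralizer sustains at most about $1+\lambda_0(G-2)/2$ effective modes, however many exist (Corollary 5.3).

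## 2. Related Work

**Collapse Under Specific Objectives.** Winner-take-all dynamics among correct modes were derived by Rad et al. (2026a;b), Sinha et al. (2026), Lochab et al. (2026) and Huang et al. (2026). Plyusov et al. (2026) quantify how finite groups miss rare correct modes. These works analyze particular updates. Our bounds hold over whole classes of rules.

**Group-Dependent Bonuses.** Many remedies reward a rollout for differing from its groupmates (Li et al., 2025; Song et al., 2025; Sinha et al., 2026). The closest general analysis is by Gao et al. (2026). They compute the expected update for group-dependent rewards, show that the group baseline attenuates pairwise bonuses, and locate fixed points. We bound what any choice of reward and baseline can achieve along a sampled run.

**Remedies With Memory.** Song et al. (2025) use historical counts. D'Aliberti et al. (2026) replay one exemplar per mode and prove a retention guarantee in an idealized model. Theorem 4.2 is a simple count-based scheme in this spirit. Theorem 4.1 shows that storage of this order is necessary for on-policy shaping.

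**Techniques.** Reciprocal weights solve the unshaped GRPO flow (Rad et al., 2026a, Lemma B.11), much as Rubin's embedding solves reinforced urns (Davis, 1990). We show that they linearize every shaped update, and then apply Rademacher complexity. Section 5 adapts the time-reversal argument behind fluctuation theorems (Crooks, 1999; Seifert, 2005), including their feedback form (Sagawa & Ueda, 2010).

## 3. Advantage Shaping as a Sampled Flow Over Reasoning Modes

There are $K$ correct modes, indexed $1,\dots,K$, and $M$ incorrect modes. Put $D=K+M$ and $\pi_t=\mathrm{softmax}(\theta_t)$. Following Rad et al. (2026a), $p_t$ is the incorrect mass and $y_t$ is the conditional distribution over correct modes. We measure accuracy by the log-odds $\ell_t=\log((1-p_t)/p_t)$.

**The Sampled Update.** At step $t$, a group $a_t=(a_{t,1},\dots,a_{t,G})$ is drawn i.i.d. from $\pi_t$, and

$$
\theta_{t+1}=\theta_t+\sum_{i=1}^G A_{t,i}\,(e_{a_{t,i}}-\pi_t),\qquad |A_{t,i}|\le\eta\le 1/G. \tag{1}
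$$

The step size is absorbed into the advantages $A_{t,i}$. For GRPO, $A_{t,i}$ is $\eta/\sqrt G$ times the standardized reward, and is zero in unanimous groups. A run of $T$ groups has *budget* $s=\eta GT/D$.

**Definition 3.1** ($m$-bit rule). *An $m$-bit rule sets $A_t=f_t(\sigma_t,a_t)$. The functions $f_t$ are fixed in advance and may depend on the identity and correctness of each mode. The state $\sigma_t\in\{0,1\}^m$ is chosen before the group is drawn, as an arbitrary function of $\theta_0$ and the history.*

G²RPO is a $0$-bit rule, including its neutralizer and gain schedules, when its clusters are determined by the sampled modes. Bonuses computed from past rollouts, a count sketch or a learned novelty model are $m$-bit rules, with $m$ the size of that data. One extra bit allows adaptive stopping. Looking up the exact probability of each sampled mode requires a table with $K$ entries.

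**Diversity Measures.** For a concave $\varphi:(0,\infty)\to\mathbb R$, define

$$
\mathcal D_\varphi(y)=\frac1K\sum_{j=1}^K\varphi(Ky_j).
$$

The choice $\varphi(x)=-x\log x$ gives Shannon entropy minus $\log K$. The choice $\varphi(x)=-x^2$ gives $-K/K_{\rm eff}$, where $K_{\rm eff}=1/\|y\|_2^2$. The choice $\varphi=\log$ gives the potential whose gradient is the G²RPO bonus.

**The Base Policy.** In Section 4, $M=\mu K$ for a fixed $\mu>0$, and the incorrect logits start at $0$. Correct mode $j$ starts with weight $e^{\theta_{0,j}}=1/R_j$. The $R_j$ are i.i.d. copies of a variable $R$ whose law $\rho$ is supported in $[1/B,B]$. The functions $f_t$ may depend on $\rho$, but not on the realized weights.

Let $r_*$ be the minimum of the support. For $u<r_*$, define

$$
X_u=\frac1{R-u},\qquad F(u)=\mathbb E X_u,\qquad Y_u=\frac{X_u}{F(u)},\qquad
\ell^\star(u)=\log\frac{F(u)}{\mu}+\frac1\mu\,\mathbb E\log(RX_u).
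$$

We assume $F(u)\to\infty$ as $u\uparrow r_*$. This holds if $\rho$ has an atom at $r_*$, or a density bounded below near it. Then $\ell^\star$ increases continuously from the initial log-odds at $u=0$ to infinity. We call $u\mapsto(\ell^\star(u),\mathbb E\varphi(Y_u))$ the *GRPO curve*.

## 4. The GRPO Curve Is the Frontier

**Theorem 4.1** (No free diversity). *Fix $\rho$ and $\mu$ as above, a level $u\in[0,r_*)$, and a concave $\varphi$.*

*(a) For every $\epsilon>0$ there is $c=c(\rho,\mu,u,\varphi,\epsilon)>0$ with the following property. Run any $m$-bit rule for $T$ groups, and suppose that*

$$
\chi:=(1+s)\left(\sqrt{\frac{m+G\log D}{K}}+\sqrt\eta\right)\le c. \tag{2}
$$

*Then, with probability at least $1-\epsilon$ over the base policy and the rollouts,*

$$
\ell_T\ge\ell^\star(u)\quad\Longrightarrow\quad\mathcal D_\varphi(y_T)\le\mathbb E\varphi(Y_u)+\epsilon .
$$

*(b) Fix $G\ge2$ and let $K\to\infty$ with $\eta\log K\to0$. Plain GRPO has a stopping time, with budget $s=O(1)$, at which $\ell\to\ell^\star(u)$ and $\mathcal D_\varphi(y)\to\mathbb E\varphi(Y_u)$ in probability.*

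The same GRPO run is optimal for every $\varphi$. Condition (2) also allows a growing budget, as long as $s$ is small compared with both $\sqrt{K/(m+G\log D)}$ and $\eta^{-1/2}$.

**Why Shaping Cannot Help.** The proof in Appendix A has three steps.

1. A mode is sampled in proportion to its weight, so the expected change of its *reciprocal* weight does not involve that weight. Up to small noise, training subtracts a vector $U$ from $(R_j)_j$, and $U$ is an accumulation of advantage functions.
2. A small-memory rule has too few advantage functions to correlate $U_j$ with $R_j$. The final weights therefore look like a mixture of the profiles $X_v$.
3. Mixing these profiles never improves on a single one, and a single one is what GRPO produces.

**A Closed-Form Example.** For $R$ uniform on $[1,2]$, we have $F(u)=\log\frac{2-u}{1-u}$, and the limiting frontier is

$$
\frac{K_{\rm eff}}{K}=\left(\frac{F/2}{\sinh(F/2)}\right)^2 .
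$$

The initial weights differ by at most a factor of two, yet the loss of modes is severe.

*Table 1. Limiting frontier for $R$ uniform on $[1,2]$ and $\mu=8$, computed from the formulas.*

| Accuracy | 8.0% (base) | 21.9% | 37.0% | 54.3% | 64.1% |
|---|---|---|---|---|---|
| Largest $K_{\rm eff}/K$ | 0.96 | 0.72 | 0.30 | 0.021 | 0.0009 |

**Escaping With Memory.** The restriction on memory cannot be dropped.

**Theorem 4.2** (One counter per mode). *Fix $\rho$, $\mu$, $G\ge2$ and a target $\ell^\circ\in\mathbb R$. Let $K\to\infty$ with $\eta\log K\to0$. There is a rule with $O(K\log(1/\eta))$ bits and budget $s=O(1)$ such that, with probability tending to one, $\ell_T\ge\ell^\circ$ and $y_T=y_0$.*

The rule pays every correct mode the same total advantage and then stops paying it (Appendix B.2). Take $\eta=(\log K)^{-2}$. Then $o(K)$ bits give no asymptotic gain over GRPO, while $O(K\log\log K)$ bits remove the trade-off.

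## 5. Where a Bonus Can Stop the Collapse

Theorem 4.1 describes the phase in which a constant fraction of many modes is alive. When few remain, duplicates within a group become common and a bonus can act on them. The experiments of Rad et al. (2026a) report cluster counts in this range. We now find how many modes can be held there.

**Group Rules.** Let $G\ge3$. The values of $K$, $M$ and $\theta_0$ are arbitrary, and the rule may know them. Unanimous groups are skipped, as in dynamic sampling (Yu et al., 2025), and $t$ counts mixed groups. Group $t$ has $n_t\in\{1,\dots,G-1\}$ correct rollouts. A *group rule* satisfies two conditions:

- It is centered: $\sum_{i=1}^GA_{t,i}=0$.
- The advantages of the correct rollouts depend only on $t$ and on the list of correct rollouts in the group.

Write these advantages as $A_{t,i}=\alpha_t\omega_{t,i}$. The base advantage $\alpha_t\in[0,\eta]$ depends only on $t$ and $n_t$, and the shaping factor $\omega_{t,i}$ may have either sign. GRPO has $\omega\equiv1$.

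Let $\langle\cdot\rangle$ be the $\alpha$-weighted average over all correct rollouts in steps $t<T$, with total weight $W=\sum_t n_t\alpha_t$. Define

$$
\tau=W\langle\omega\rangle,\qquad
\nu=\frac{\langle\omega^2\rangle}{\langle\omega\rangle^2}-1,\qquad
\bar L=\big\langle\|y_t\|_2^2\big\rangle .
$$

The *signal* $\tau$ is the total logit moved from incorrect to correct modes. The quantity $\nu$ is the relative variance of the shaping, and $1/\bar L$ is the effective number of modes over the run.

**Theorem 5.1** (Variance law). *Consider a group rule with $\eta G^2\le1$. Fix $V\in[1,T]$ and $\delta\in(0,1)$, and put*

$$
H=15\big(K+\sqrt{GVT}\big)\log(GT),\qquad \zeta=\eta G^3\sqrt{T\log(2/\delta)}\,/\,W .
$$

*With probability at least $1-5\delta$, if $\tau>0$ and $\sum_{t<T}|p_{t+1}-p_t|\le V$, then*

$$
\big(1+(G-2)\nu\big)\bar L\ \ge\ 1-2\eta G^2-\frac{2\big(H+\log(1/\delta)\big)}{\tau}-8\sqrt{(1+\nu)\zeta}. \tag{3}
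$$

A monotone accuracy curve allows $V=1$. The last two terms vanish as $T\to\infty$ if $\tau$ and $W$ grow linearly while $V$ and $\nu$ stay bounded. For small steps, (3) then reads

$$
1/\bar L\ \le\ 1+(G-2)\,\nu .
$$

Setting $\nu=0$ recovers winner-take-all. In general, $1/(1+\nu)$ is the effective sample fraction of the weights $\omega$ (Kish, 1965). Holding $k$ modes therefore leaves an effective fraction of at most $(G-2)/(G+k-3)$.

**Proposition 5.2** (Sharpness). *Fix $K\ge2$, $G\ge3$, $\lambda>1$, $M=1$, and $\theta_0=0$. There are group rules with $\eta\to0$, and horizons polynomial in $1/\eta$, along which the following hold in probability: $p_T\to0$, the right side of (3) tends to $1$, and*

$$
1/\bar L\to K,\qquad \nu\to\lambda^2\,\frac{K-1}{G-2}.
$$

Letting $\lambda\downarrow1$ shows that the law is exact at every integer number of modes.

**Consequence for G²RPO.** Take the good-mode bonus of Rad et al. (2026a) with exact clusters, their schedule $\lambda_0\sqrt{\hat p/(1-\hat p)}$, and no neutralizer or clipping. With step size $\gamma$, this is the group rule

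$$
\alpha_t=\gamma\sqrt{\frac{G-n_t}{n_t}},\qquad
\omega_{t,i}=1+\lambda_0\Big(\frac1{\hat K\,\hat y_{a_{t,i}}}-1\Big), \tag{4}
$$

where $\hat K$ and $\hat y$ are the number and frequencies of the correct modes in the group. Incorrect rollouts keep their GRPO advantage.

**Corollary 5.3.** *Let $\epsilon>0$, and let $\gamma$ be small enough in terms of $\epsilon,G,\lambda_0$. Suppose $T$ exceeds a polynomial in $K$, $G$, $\lambda_0$, $1/\gamma$, $1/\epsilon$ and $\log(1/\min\pi_0)$. With probability at least $1-\epsilon$, the rule (4) has*

$$
1/\bar L\le(1+\epsilon)\Big(1+\tfrac12\lambda_0(G-2)\Big).
$$

For $G=16$ and $\lambda_0=1.5$, the ceiling is $11.5(1+\epsilon)$ modes. With exact probabilities, the same gain would drive $y$ to the uniform distribution on all $K$ modes.

## 6. Conclusion and Limitations

In the model studied here, a within-group bonus cannot slow the loss of diversity while modes are plentiful. It can stop the loss at a level set by the group size and the variance it adds. Keeping a large family of solutions at GRPO's cost requires information about the individual solutions.

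**Model.** We do not treat shared parameters, adaptive optimizers, PPO clipping or off-policy replay. We report no experiments.

**Access to Probabilities.** Entropy bonuses, KL penalties and idealized G²RPO read the current or reference probability of each sampled mode. In the tabular model this is a $K$-entry table, so our lower bounds do not apply to them.

**Asymptotics.** Theorem 4.1 gives no explicit value of $c$. It does not distinguish between policies that each keep only $o(K)$ effective modes.

**Scope of the Variance Law.** Theorem 5.1 bounds a time average, and is informative only when $\tau$ exceeds $H$. Unlike Theorem 4.1, it excludes uncentered updates such as the G²RPO neutralizer, and updates on unanimous groups.

## Impact Statement

This work is theoretical. It may help practitioners judge when a diversity bonus can preserve alternative solutions and when per-solution memory is needed.

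## A. Proof of Theorem 4.1(a)

Write $r_{t,j}=e^{-\theta_{t,j}}$, $Z_t=\sum_je^{\theta_{t,j}}$ and $\beta=m+G\log D$. Let $\mathcal F_t$ be the history before group $t$, including $\theta_0$. We may assume $\chi\le1$ and $D\ge3$, so $G\le\beta\le K$. In this appendix, $C$ depends only on $B$.

Let $\xi$ be a vector of independent uniform signs. We use two standard facts (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.8 and 26.9).

- *Massart's lemma.* For finite $\mathcal H$, $\ \mathbb E\max_{h\in\mathcal H}\xi\cdot h\le\max_h\|h\|_2\sqrt{2\log|\mathcal H|}$.
- *Contraction.* For $L$-Lipschitz $g_j$, $\ \mathbb E\sup_{U\in\mathcal U}\sum_j\xi_jg_j(U_j)\le L\,\mathbb E\sup_{U\in\mathcal U}\xi\cdot U$.

### A.1. Reciprocal weights linearize every rule

**Lemma A.1.** *There is a deterministic set $\mathcal U\subset\mathbb R^K$ containing $0$, and random vectors $U\in\mathcal U$ and $N$, such that $r_{T,j}=R_j-U_j+N_j$ for $j\le K$, and*

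$$
\mathbb E\sup_{U'\in\mathcal U}\xi\cdot U'\le CK\chi,\qquad \mathbb E\|N\|_1\le CK\chi .
$$

*Proof.* The update (1) preserves the sum of the logits. By AM–GM, $Z_t\ge D/B$ for all $t$.

Fix a step and drop its index. Let $k_j$ be the multiplicity of mode $j$ in the group, and put $S_j=\sum_iA_i\mathbf 1\{a_i=j\}$ and $\Sigma=\sum_iA_i$. Then $|S_j|\le\eta k_j\le1$ and $|\Sigma|\le\eta G\le1$. The change in $r_j$ is $I_j+J_j$, where

$$
I_j=r_j(e^{-S_j}-1),\qquad J_j=r_je^{-S_j}(e^{\Sigma\pi_j}-1).
$$

*The term $I$.* Put $h_i(\sigma,a)=(1-e^{-S_{a_i}})/k_{a_i}$. Then $|h_i|\le2\eta$ and $I_j=-r_j\sum_i\mathbf 1\{a_i=j\}h_i$. Let $a^{i\to j}$ be the group with its $i$th entry replaced by $j$. Since $r_j\pi_j=1/Z$,

$$
\mathbb E[I_j\mid\mathcal F_t]=-\frac1Z\sum_{i=1}^G\mathbb E\big[h_i(\sigma,a^{i\to j})\mid\mathcal F_t\big]. \tag{5}
$$

Let $\mathcal H_{t,i}$ consist of $0$ and the vectors $(h_i(\sigma,a^{i\to j}))_{j\le K}$, over all $\sigma$ and $a$. This set is deterministic and has at most $1+2^mD^{G-1}\le e^\beta$ elements. By (5), the vector $-\mathbb E[I\mid\mathcal F_t]$, restricted to correct modes, lies in the Minkowski sum $\frac BD\sum_i\operatorname{conv}\mathcal H_{t,i}$.

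Since $\mathbb E[k_j^2\mid\mathcal F_t]\le G\pi_j+G^2\pi_j^2$, we also have

$$
\mathbb E\big[|I_j|\mid\mathcal F_t\big]\le\frac{2\eta G}Z,\qquad
\mathbb E[I_j^2\mid\mathcal F_t]\le4\eta^2\Big(\frac{Gr_j}Z+\frac{G^2}{Z^2}\Big). \tag{6}
$$

*The term $J$.* Using $|e^x-1-x|\le x^2$ on $[-1,1]$, we get $J_j=e^{-S_j}(\Sigma/Z)(1+\vartheta_j\pi_j)$ with $|\vartheta_j|\le1$. Hence $|J_j|\le6\eta G/Z$. At most $G$ modes have $S_j\ne0$, so

$$
\sum_j|J_j-\Sigma/Z|\le(7G+1)\,\eta G/Z. \tag{7}
$$

*The decomposition.* Set

$$
U=-\sum_{t<T}\mathbb E[I_t\mid\mathcal F_t]-\Big(\sum_{t<T}\frac{\Sigma_t}{Z_t}\Big)\mathbf 1,\qquad
\mathcal U=\frac BD\sum_{t,i}\operatorname{conv}\mathcal H_{t,i}+[-Bs,Bs]\,\mathbf 1 .
$$

Then $U\in\mathcal U$. Suprema of linear functions add over Minkowski sums, so Massart's lemma gives

$$
\mathbb E\sup_{U'\in\mathcal U}\xi\cdot U'\le2Bs\sqrt{2K\beta}+Bs\sqrt K\le CK\chi .
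$$

The remainder $N$ has two parts. The first is the sum of the errors in (7), with $\ell_1$ norm at most $8BGs\le CK\chi$. The second is the martingale $\sum_t(I_t-\mathbb E[I_t\mid\mathcal F_t])$. The first-moment bounds on $I$ and $J$ give $\mathbb Er_{t,j}\le B(1+8s)$. By (6), each coordinate of the martingale then has variance at most $C\eta(1+s)^2\le C\chi^2$. ∎

### A.2. The rule cannot correlate with the base policy

**Lemma A.2.** *Let $\psi:\mathbb R\to\mathbb R$ be $L$-Lipschitz, let $\bar\psi(v)=\mathbb E\psi(R-v)$, and let $b\ge0$. Then*

$$
\mathbb E\Big(\sup_{0\le d\le b}\frac1K\sum_{j\le K}\psi(r_{T,j}+d)-\sup_{v\in\mathbb R}\bar\psi(v)\Big)^+\le C(1+b)L\chi .
$$

*Proof.* Dropping $N$ costs $CL\chi$ in expectation. Absorb $d$ by enlarging $\mathcal U$ to $\mathcal U'=\mathcal U+[-b,b]\mathbf 1$, which adds at most $b\sqrt K$ to its Rademacher average.

Put $g_j(v)=\psi(R_j-v)-\psi(R_j)$ and $\bar g(v)=\bar\psi(v)-\bar\psi(0)$. For every $U\in\mathcal U'$,

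$$
\sum_j\big[\psi(R_j-U_j)-\bar\psi(U_j)\big]\le\Big|\sum_j\big[\psi(R_j)-\bar\psi(0)\big]\Big|+\sup_{U'\in\mathcal U'}\sum_j\big[g_j(U'_j)-\bar g(U'_j)\big].
$$

The first term has mean at most $LB\sqrt K$. The supremum is nonnegative, because $0\in\mathcal U'$. By symmetrization over the independent $R_j$ and contraction, its mean is at most $2L\,\mathbb E\sup_{U'\in\mathcal U'}\xi\cdot U'$. Finally, $\bar\psi(U_j)\le\sup\bar\psi$ and $K^{-1/2}\le\chi$. ∎

### A.3. A single GRPO profile beats every mixture

For concave $g:(0,\infty)\to\mathbb R$, let $g'$ be its right derivative. For $w<r_*$, define

$$
\kappa=\frac{\mathbb E[X_w^2\,g'(X_w)]}{\mathbb E[X_w^2]},\qquad \Psi=\mathbb Eg(X_w)-\kappa F(w).
$$

**Lemma A.3.** *For all $v<r_*$, $\ \mathbb Eg(X_v)-\kappa F(v)\le\Psi$.*

*Proof.* We have $X_v-X_w=X_w^2\,q(R)$, where

$$
q(R)=(v-w)+\frac{(v-w)^2}{R-v}.
$$

The function $q$ is nonincreasing in $R$, while $g'(X_w)$ is nondecreasing in $R$. Use concavity, and then Chebyshev's association inequality under the law proportional to $X_w^2\,d\rho$:

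$$
\mathbb Eg(X_v)-\mathbb Eg(X_w)\le\mathbb E[X_w^2g'(X_w)q]\le\kappa\,\mathbb E[X_w^2q]=\kappa\big(F(v)-F(w)\big).\qquad∎
$$

**Lemma A.4.** *Fix $g$, $w$ and $\epsilon'>0$. If $\chi$ is small enough, then with probability at least $1-\epsilon'$ the following holds for all $d\in[0,1/F(w)]$. The weights $x_j=1/(r_{T,j}+d)$ satisfy*

$$
\frac1K\sum_{j\le K}g(x_j)\le\mathbb Eg(X_w)+\kappa\Big(\frac1K\sum_{j\le K}x_j-F(w)\Big)+\epsilon' .
$$

*Proof.* Let $[x_-,x_+]\subset(0,\infty)$ be the convex hull of the support of $X_w$. Outside this interval, replace $g$ by its supporting lines of slopes $g'(x_-)$ and $g'(x_+)$. This keeps $g$ concave, does not decrease it, and leaves $\kappa$ and $\Psi$ unchanged. Now $g$ is Lipschitz on $[0,\infty)$.

We have $\kappa\ge g'(x_+)$. In the case of equality, $g'(X_w)=\kappa$ almost surely. Then $g(x)-\kappa x\le\Psi$ for every $x$, and the claim is immediate.

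Otherwise, set $\psi(r)=g(1/r)-\kappa/r$ for $r>0$, and $\psi(r)=-\infty$ for $r\le0$. This function is bounded above and tends to $g(0)$ as $r\to\infty$. Near $0$ it has the form $c_1-c_2/r$ with $c_2>0$. Hence the truncation $\psi_n=\max(\psi,-n)$ is Lipschitz on $\mathbb R$.

The functions $\bar\psi_n$ extend continuously to the compact interval $[-\infty,\infty]$. They decrease pointwise to a limit $\bar\psi$, which is at most $\Psi$ everywhere:

- For $v<r_*$ this is Lemma A.3, and the case $v=-\infty$ follows by taking limits.
- For $v>r_*$, $\bar\psi(v)=-\infty$, because $R\le v$ with positive probability.
- For $v=r_*$, $\bar\psi(v)=-\infty$, because $\mathbb E[1/(R-r_*)]=\infty$.

The nested compact sets $\{\bar\psi_n\ge\Psi+\epsilon'/2\}$ thus have empty intersection, so one of them is empty. Apply Lemma A.2 and Markov's inequality to that $\psi_n$, and use $\psi\le\psi_n$. ∎

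### A.4. Completing the proof

By continuity, choose $w<u$ with $\mathbb E\varphi(Y_w)\le\mathbb E\varphi(Y_u)+\epsilon/2$. Negative $w$ is allowed. Choose $\epsilon'\le\epsilon/3$ with $2\epsilon'/\mu<\ell^\star(u)-\ell^\star(w)$.

For small $\chi$, three events hold together with probability at least $1-\epsilon$:

- the conclusion of Lemma A.4 for $g=\log$;
- its conclusion for $g=\varphi(\cdot/F(w))$;
- the bound $\frac1K\sum_j\log R_j\le\mathbb E\log R+\epsilon'$.

Work on their intersection, and suppose $\ell_T\ge\ell^\star(u)$. Put $x_j=1/r_{T,j}$ and $\hat F=\frac1K\sum_{j\le K}x_j$.

*Step 1: accuracy forces $\hat F\ge F(w)$.* The sum of the logits is conserved, so the incorrect logits sum to $-\sum_j\log(R_jx_j)$. By Jensen's inequality, the incorrect weights sum to at least $M\exp(-\frac1M\sum_j\log(R_jx_j))$. Therefore

$$
\ell_T\le\log\frac{\hat F}\mu+\frac1{\mu K}\sum_{j\le K}\log(R_jx_j).
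$$

Suppose $\hat F<F(w)$. For $g=\log$ we have $\kappa>0$, so Lemma A.4 gives $\frac1K\sum_j\log x_j\le\mathbb E\log X_w+\epsilon'$. Then $\ell_T\le\ell^\star(w)+2\epsilon'/\mu<\ell^\star(u)$, a contradiction.

*Step 2: reduce to mean weight $F(w)$.* Choose $d\ge0$ such that the weights $\tilde x_j=1/(r_{T,j}+d)$ have mean exactly $F(w)$. Necessarily $d\le1/F(w)$. Let $\tilde y$ be $\tilde x$ normalized to sum to one.

The ratio $y_{T,j}/\tilde y_j$ is proportional to $1+d/r_{T,j}$. It is therefore nondecreasing in $\tilde y_j$, and it has mean one under $\tilde y$. Concavity and Chebyshev's association inequality give

$$
\mathcal D_\varphi(y_T)-\mathcal D_\varphi(\tilde y)\le\sum_j\tilde y_j\,\varphi'(K\tilde y_j)\Big(\frac{y_{T,j}}{\tilde y_j}-1\Big)\le0 .
$$

*Step 3: compare.* Apply Lemma A.4 with $g=\varphi(\cdot/F(w))$ and this $d$. The term containing $\kappa$ vanishes, so

$$
\mathcal D_\varphi(y_T)\le\mathcal D_\varphi(\tilde y)\le\mathbb E\varphi(Y_w)+\epsilon'\le\mathbb E\varphi(Y_u)+\epsilon .\qquad∎
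$$

## B. Reaching and Breaking the Frontier

### B.1. Proof of Theorem 4.1(b)

Fix a constant $s_0$, to be chosen below, and consider times $t\le s_0D/(\eta G)$.

GRPO is centered, so $J=0$. Copies of a mode receive equal advantages, so $h_i=A_i+O(\eta^2)$. The conditional mean of $A_i$ given $a_i=j$ equals $\eta a_+(p_t)$ for every correct $j$, and $-\eta a_-(p_t)$ for every incorrect $j$, where $a_\pm\in[0,1]$. Moreover $a_+(p)\ge p/G$, because a correct rollout with an incorrect groupmate has standardized reward at least $G^{-1/2}$.

Let $u_t$ and $v_t$ be the sums of $\eta Ga_+/Z$ and $\eta Ga_-/Z$ over the steps before $t$. Identity (5) holds for all $D$ modes, and gives

$$
r_{t,j}=\begin{cases}R_j-u_t+N_{t,j}+O(\eta)&j\text{ correct},\\ 1+v_t+N_{t,j}+O(\eta)&j\text{ incorrect},\end{cases}
$$

where each $N_{\cdot,j}$ is a martingale.

Stop when some $|N_{t,j}|$ exceeds $1$. Until then every $r_{t,j}$ is bounded. By (6), each martingale has increments $O(\eta)$ and total conditional variance $O(\eta)$. Freedman's inequality (1975) bounds the probability that a martingale with increments at most $b$ and total conditional variance at most $v$ ever deviates by $x$ by $2\exp(-x^2/(2v+2bx/3))$. For fixed $x\le1$, this is $2e^{-\Omega(1/\eta)}$ here. Since $\eta\log K\to0$, a union bound gives $\max_{t,j}|N_{t,j}|\to0$ in probability.

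While $u_t\le u$, conservation of the logit sum and the uniform law of large numbers give

$$
\mu\log(1+v_t)=\mathbb E\log(RX_{u_t})+o(1). \tag{8}
$$

So all $r_{t,j}$ stay in a compact subset of $(0,\infty)$ that does not depend on $s_0$. Hence $Z_t=O(D)$ and $p_t$ is bounded below. It follows that $u_t$ increases by at least $c'\eta/D$ per step, with $c'>0$ independent of $s_0$.

For $s_0$ large, $u_t$ therefore reaches $u$ within the budget, with overshoot $O(\eta/D)$. At that time the correct weights are uniformly close to $1/(R_j-u)$. The law of large numbers and (8) give both limits. ∎

### B.2. Proof of Theorem 4.2

Choose a constant $\Lambda\ge1$ with $e^\Lambda\ge B\mu e^{\ell^\circ}$, and let $q=\lceil\Lambda/\eta\rceil$. Keep a counter in $\{0,\dots,q\}$ for each correct mode.

Split each group into $\lfloor G/2\rfloor$ pairs and process them in order. Suppose the first member of a pair is correct with counter below $q$, and the second is incorrect. Then give them advantages $+\eta$ and $-\eta$, and increment the counter. All other advantages are zero.

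The rule is centered. Each correct logit rises by at most $\Lambda+1$. The incorrect logits only fall, by at most $K(\Lambda+1)$ in total, so their weights sum to a value in $[Me^{-(\Lambda+1)/\mu},M]$. Hence each pair pays a given unfinished mode with conditional probability at least $c'/D$, for a constant $c'>0$.

After $8qD/c'$ pairs, which is a budget $s=O(1)$, a Chernoff bound shows that all counters equal $q$ except with probability at most $Ke^{-q}\to0$. All correct logits have then risen by the same amount. So $y_T=y_0$ and $e^{\ell_T}\ge e^\Lambda/(B\mu)\ge e^{\ell^\circ}$. ∎

## C. Proof of Theorem 5.1

In this appendix, $a_t=(a_{t,1},\dots,a_{t,n_t})$ lists only the correct rollouts. Given the past and $n_t$, they are i.i.d. from $y_t$.

Because the rule is centered, the correct logits change by $S_{t,j}=\sum_iA_{t,i}\mathbf 1\{a_{t,i}=j\}$. This is a function of $t$ and $a_t$ alone. Define the gain in log-likelihood of the sampled list,

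$$
\Delta_t=\sum_{i\le n_t}\log\frac{y_{t+1}(a_{t,i})}{y_t(a_{t,i})}.
$$

Let $\mathcal V$ be the event $\sum_{t<T}|p_{t+1}-p_t|\le V$.

### C.1. Time reversal

**Lemma C.1.** $\ \mathbb E\big[\mathbf 1_{\mathcal V}\exp\sum_{t<T}\Delta_t\big]\le e^H$.

*Proof.* *Step 1: fixed counts.* Fix $\mathbf n=(n_t)_{t<T}$. Every sequence of lists $\mathbf a$ with these lengths determines a path $w_t(\mathbf a)=\sum_{t'<t}S_{t'}\in[-T,T]^K$, and hence every $y_t$. We claim that

$$
\sum_{\mathbf a}\prod_{t,i}y_{t+1}(a_{t,i})\le e\,(GT)^{2K}. \tag{9}
$$

Take the grid of spacing $1/(GT)$ in $[-T,T]^K$. It has at most $(GT)^{2K}$ points. For each grid point $v$, define a backward process as follows. Start from $v_T=v$. For $t=T-1,\dots,0$, draw the $n_t$ entries of $a_t$ i.i.d. from the softmax of the initial correct logits plus $v_{t+1}$, and set $v_t=v_{t+1}-S_t(a_t)$. This defines a probability law $\mathbb B_v$ on $\mathbf a$.

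Given $\mathbf a$, let $v$ be a grid point nearest to $w_T(\mathbf a)$. The difference $v_t-w_t$ does not depend on $t$, and its sup norm is at most $1/(2GT)$. Each of the at most $GT$ log-probabilities thus differs by at most $1/(GT)$ between the two paths. So the summand in (9) is at most $e\,\mathbb B_v(\mathbf a)$. Summing over $\mathbf a$ and $v$ proves (9).

*Step 2: the counts carry little information.* Given the past, $n_t$ has law $P_{p_t}$, where

$$
P_p(n)\propto\binom Gn(1-p)^np^{G-n},\qquad 1\le n\le G-1 .
$$

Let $\bar P(\mathbf n)$ be the supremum of $\prod_tP_{p_t}(n_t)$ over all sequences $(p_t)$ of variation at most $V$. We bound $\sum_{\mathbf n}\bar P(\mathbf n)$, which is a Shtarkov (1987) sum.

Under $P_p$, the variable $G-1-n$ has the law $\mathrm{Bin}(G-1,p)$ tilted by the nonincreasing weight $\mathbf 1\{k\le G-2\}/(k+1)$. Its mean is therefore at most $Gp$. By symmetry, $\mathbb E|n-\mathbb En|\le2G\min(p,1-p)$. Hence

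$$
\sum_n\big(\partial_pP_p(n)\big)^+=\frac{\mathbb E|n-\mathbb En|}{2p(1-p)}\le2G .
$$

For any interval $\mathcal I$, it follows that $\sum_n\sup_{p\in\mathcal I}P_p(n)\le1+2G|\mathcal I|$.

Let $q=\lceil\sqrt{GT/V}\rceil$, and let $\mathcal I_k=[\frac{k-1}q,\frac{k+1}q]\cap[0,1]$ for $0\le k\le q$. Label $p_0$ by the nearest center $k/q$. Keep the label until $p_t$ leaves $\mathcal I_k$, and then switch to the nearest center.

Each switch uses variation at least $1/(2q)$. So there are at most $(T(q+1))^{2qV+1}$ label sequences, and each contributes at most $(1+4G/q)^T$ to the sum. Since $T(q+1)\le(GT)^2$ and $2qV+1\le5\sqrt{GVT}$,

$$
\log\sum_{\mathbf n}\bar P(\mathbf n)\le14\sqrt{GVT}\log(GT). \tag{10}
$$

*Step 3: combine.* The probability of a full history is a product of three kinds of factor: $P_{p_t}(n_t)$, $\prod_iy_t(a_{t,i})$, and the conditional law of the rest of group $t$.

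Multiplying by $\exp\sum_t\Delta_t$ replaces $y_t$ by $y_{t+1}$ in the second kind. On $\mathcal V$, the product of the first kind is at most $\bar P(\mathbf n)$. For fixed $\mathbf n$ and $\mathbf a$, the third kind sums to one, summing from the last step to the first. Now (9) and (10) give the lemma. ∎

### C.2. From likelihood gain to collisions

Let $c_i$ be the number of other correct rollouts in the group with the same mode as $a_i$, and put $Q_i=n\,y(a_i)-c_i$. Since $|S_j|\le\eta G\le1$,

$$
\begin{aligned}
\Delta_t&=\sum_iS_{a_i}-n\log\sum_jy_je^{S_j}\\
&\ge\sum_iA_i(1+c_i)-n\sum_jy_j(S_j+S_j^2)\\
&\ge\sum_iA_i(1-Q_i)-\eta G^2\sum_i|A_i|\,y(a_i).
\end{aligned}
$$

Write $H_\delta=H+\log(1/\delta)$. By Lemma C.1 and Markov's inequality, $\sum_t\Delta_t\le H_\delta$ on $\mathcal V$, outside an event of probability $\delta$.

Sum the display over $t$, divide by $\tau=W\langle\omega\rangle$, and apply Cauchy–Schwarz for $\langle\cdot\rangle$. This gives

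$$
1-\langle Q\rangle\le\sqrt{\nu\,\big(\langle Q^2\rangle-\langle Q\rangle^2\big)}+\eta G^2\sqrt{(1+\nu)\langle y(a)^2\rangle}+\frac{H_\delta}\tau . \tag{11}
$$

Now condition on the past and on $n_t$, and write $L_t=\|y_t\|_2^2$. Given $a_i$, the count $c_i$ is $\mathrm{Bin}(n_t-1,y(a_i))$. Let $\Phi(x)=x^2+(G-2)x(1-x)$, which is concave because $G\ge3$. Then

$$
\mathbb EQ_i=L_t,\qquad \mathbb EQ_i^2\le\mathbb E\Phi(y(a_i))\le\Phi(L_t),\qquad \mathbb Ey(a_i)^2\le L_t,\qquad \mathbb Ec_i\le(G-2)L_t .
$$

For each of these four quantities, the $\alpha_t$-weighted sum over a group lies in an interval of length at most $\eta G^3$. Apply the Azuma–Hoeffding inequality, and Jensen's inequality for $\Phi$. Outside an event of probability $4\delta$,

$$
|\langle Q\rangle-\bar L|\le\zeta,\quad\langle Q^2\rangle\le\Phi(\bar L)+\zeta,\quad\langle y(a)^2\rangle\le\bar L+\zeta,\quad\langle c\rangle\le(G-2)\bar L+\zeta. \tag{12}
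$$

In particular,

$$
\langle Q^2\rangle-\langle Q\rangle^2\le\langle(Q-\bar L)^2\rangle\le(G-2)\bar L(1-\bar L)+3\zeta .
$$

We may assume $\zeta\le1$, since (3) is trivial otherwise. Substituting into (11) gives

$$
1-\bar L\le\sqrt{(G-2)\nu\bar L(1-\bar L)}+\eta G^2\sqrt{(1+\nu)\bar L}+\frac{H_\delta}\tau+4\sqrt{(1+\nu)\zeta}.
$$

By AM–GM, the first square root is at most $\frac12\big((G-2)\nu\bar L+1-\bar L\big)$. If $(1+(G-2)\nu)\bar L\ge1$, there is nothing to prove. Otherwise $(1+\nu)\bar L\le1$, and rearranging gives (3). ∎

## D. Sharpness and the Ceiling for G²RPO

### D.1. Proof of Proposition 5.2

Call a step *active* if $n_t=G-1$, and make no update on other steps. On active steps, set

$$
\alpha_t=\gamma,\qquad\omega_i=1+\lambda\Big(1-\frac{Kc_i}{G-2}\Big),
$$

and give the incorrect rollout the advantage that centers the group. This is a linear collision penalty, of the type used by Song et al. (2025) and Gao et al. (2026).

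Take $T=\lceil\gamma^{-4}\rceil$ and let $\gamma\to0$, with $\eta$ a constant multiple of $\gamma$. Constants below may depend on $K$, $G$, $\lambda$ and a small fixed radius $r$.

*The policy stays near uniform.* On an active step, the expected change of correct logit $j$ is $\gamma(G-1)y_j(1+\lambda-\lambda Ky_j)$. Let $x$ be the vector of correct logits minus their mean. Expanding at $x=0$,

$$
\mathbb E[\Delta x]=-\gamma\,\frac{(G-1)(\lambda-1)}K\,x+O(\gamma\|x\|^2).
$$

On the annulus $r/2\le\|x\|\le r$, the process $\|x\|^2$ therefore has drift at most $-c_1\gamma$ and increments $O(\gamma)$. By Hoeffding's lemma, $\exp(c_2\|x\|^2/\gamma)$ is a supermartingale there for small $c_2>0$.

Each entry into the annulus from inside thus ends in an outward exit with probability $e^{-\Omega(1/\gamma)}$. A union bound over at most $T$ entries shows that $\|x\|\le r$ throughout, with probability tending to one.

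*Learning is steady.* In this ball, an active step has expected signal

$$
\gamma(G-1)\big(1+\lambda(1-KL_t)\big)\ge\gamma .
$$

The same exponential bound shows that, with probability tending to one, the signal after $k$ active steps is at least $\gamma k/2-1$ for all $k$.

The incorrect logit equals minus the signal, and the correct logits sum to the signal. So the odds of an error are $O(e^{-\gamma k/2})$. It follows that a constant fraction of steps is active, $p_T\to0$, and the accuracy curve has variation $O(1/\gamma)$.

Thus $\tau$ and $W$ are of order $\gamma^{-3}$. Taking $V=O(1/\gamma)$ gives $H=O(\gamma^{-5/2}\log(1/\gamma))$ and $\zeta\to0$.

*The variance.* At $x=0$, the count $c_i$ is $\mathrm{Bin}(G-2,1/K)$. So $\omega_i$ has mean $1$ and variance $\lambda^2(K-1)/(G-2)$. These moments, and $L_t$, are continuous in $x$. Apply the Azuma–Hoeffding inequality to $\langle\omega\rangle$ and $\langle\omega^2\rangle$, and let $r\downarrow0$. This gives the stated limits of $\nu$ and $\bar L$, and shows that the right side of (3) tends to $1$. ∎

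### D.2. Proof of Corollary 5.3

Let $k_1,\dots,k_{\hat K}$ be the sizes of the correct clusters in a group, and let $\bar k$ be their mean. Under (4), $\sum_i\omega_i=n$ and

$$
\sum_i(\omega_i-1)^2=\lambda_0^2\sum_j\frac{(k_j-\bar k)^2}{k_j}.
$$

For every $x\ge1$,

$$
\frac{x(x-1)}4-\frac{(x-\bar k)^2}x=\frac{(x-1)(x-2\bar k)^2}{4x}+(\bar k-1)(x-\bar k).
$$

Sum this identity over $x=k_j$. The first term on the right is nonnegative, and the second sums to zero. Since $\sum_jk_j(k_j-1)=\sum_ic_i$, we obtain $\nu\le\frac14\lambda_0^2\langle c\rangle$. By (12),

$$
\nu\le\tfrac14\lambda_0^2\big((G-2)\bar L+\zeta\big).
$$

Every step contributes signal $\gamma\sqrt{n_t(G-n_t)}\ge\gamma$, so $\tau=W\ge\gamma T$. The incorrect logits never rise, and by time $t$ some correct logit has risen by at least $\gamma t/K$. Hence $p_t\le e^{-\gamma t/K}/\min\pi_0$, and we may take

$$
V=2+\frac{2K}\gamma\Big(1+\log\frac1{\min\pi_0}\Big).
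$$

We may also take $\eta=\gamma\sqrt G(1+\lambda_0G)$.

Put $\Gamma=\lambda_0(G-2)/2$ and $\delta=\epsilon/5$. For $\gamma$ and $T$ as in the statement, (3) and the bound on $\nu$ give

$$
\bar L+\Gamma^2\bar L^2\ge\frac1{1+\epsilon}.
$$

If $\bar L$ were smaller than $1/((1+\epsilon)(1+\Gamma))$, the left side would be smaller than

$$
\frac1{1+\epsilon}\Big(\frac1{1+\Gamma}+\frac{\Gamma^2}{(1+\Gamma)^2}\Big)\le\frac1{1+\epsilon},
$$

a contradiction. ∎
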